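# Explore-Then-Commit Is Minimax Optimal for Data-Poor Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of low-rank matrix bandits in the data-poor regime. For $d\times d$ matrices of rank $r$, Jang, Zhang and Jun (2024) gave an efficient explore-then-commit algorithm with regret $\tilde O((r^2B_{\min}T^2)^{1/3})$, where $B_{\min}$ is an experimental design criterion of the arm set. Their lower bound is smaller by a factor $(rd)^{1/3}$, and they conjectured that the upper bound is the true rate. We prove this, up to a factor $d^{o(1)}$, for $r\ge2$ and $T\le d^7/(r^5B_{\min}^2)$. For bounded rank and $B_{\min}\asymp d^2$, this is the whole range $T\lesssim d^3$ in which the general $\sqrt{rd^3T}$ guarantee is vacuous. For bounded rank and at most $\exp(d^{1/3})$ arms, we determine the minimax regret at every horizon. The hard instance uses Ruzsa–Szemerédi graphs to hide a signed matching, which has nearly full rank, inside a rank-one matrix.

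## 1 Introduction and related work

Many sequential decision problems involve pairs of objects, such as users and products, whose interaction is governed by a few latent factors. In the low-rank bandit model (Jun et al., 2019; Lu et al., 2021), each arm is a $d\times d$ matrix, and its mean reward is its inner product with an unknown matrix of rank $r$.

For general arm sets, Lu et al. (2021) obtained regret $\tilde O(\sqrt{rd^3T})$. This is vacuous for $T\le rd^3$, which we call the data-poor regime, following the sparse bandit literature (Hao et al., 2020). Better rates are known for special arm sets such as the unit ball (Lattimore and Hao, 2021; Huang et al., 2021).

Jang et al. (2024) showed how to exploit the geometry of an arbitrary arm set $\mathcal A$. They introduced the estimator LowPopArt and a convex design criterion $B_{\min}(\mathcal A)\ge d^2$. If $B_{\min}(\mathcal A)\le B$ and mean rewards are bounded by $R$, their algorithm LPA-ETC has regret $\tilde O((Rr^2BT^2)^{1/3})$. They proved a lower bound of order $(RrBT^2/d)^{1/3}$ and conjectured that the upper bound is tight. This leaves the following question.

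> *Can any algorithm use the low-rank structure better than by exploring with the optimal design and then committing?*

Sharpening the existing lower bound arguments cannot settle it. Indeed,
$$
(Rr^2BT^2)^{1/3}=\sqrt{r^2BT}\,\Big(\frac{R^2T}{r^2B}\Big)^{1/6},
$$
and the last factor exceeds one exactly when the guarantee improves on the trivial bound $RT$. A proof of the conjecture must therefore exceed $rd\sqrt T$ by a polynomial factor. That is the rate suggested by counting parameters, and the largest published lower bound we know of (Lu et al., 2021).

| | Regret | At $r=2$, $R=1$, $B\asymp d^2$, $T=d^3$ |
|---|---|---|
| LowLOC (Lu et al., 2021) | $\tilde O(\sqrt{rd^3T})$ | $d^3$ |
| LPA-ETC (Jang et al., 2024) | $\tilde O((Rr^2BT^2)^{1/3})$ | $d^{8/3}$ |
| Lower bound, $B_{\min}$ unrestricted (Lu et al., 2021) | $\Omega(rd\sqrt T)$ | $d^{5/2}$ |
| Lower bound (Jang et al., 2024) | $\Omega((RrBT^2/d)^{1/3})$ | $d^{7/3}$ |
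| **Lower bound (Corollary 2)** | $d^{-o(1)}(Rr^2BT^2)^{1/3}$ | $d^{8/3-o(1)}$ |

*Table 1. Bounds for fixed arm sets. Each lower bound holds in its own parameter range.*

We make three contributions.

**First,** we prove the conjecture, up to $d^{o(1)}$, whenever $r\ge 2$ and $R^2T\le d^7/(r^5B^2)$. The exponents of $R$, $r$, $B$ and $T$ all match. The bound applies to all algorithms, regardless of running time.

**Second,** for bounded rank and at most $e^H$ arms, where $\log^3d\le H\le d^{1/3}$, we show that the minimax regret is
$$
\min\big\{RT,\ (RBT^2)^{1/3},\ d\sqrt{HT}\big\}
$$
at every horizon, up to subpolynomial and logarithmic factors. It is therefore optimal to run either LPA-ETC or an algorithm that ignores the rank.

**Finally,** the proof gives a way to embed in a rank-one matrix a problem on which low-rank estimation does not help until the whole matrix can be estimated.

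## 2 Preliminaries

**Basic notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants. The letter $K$ denotes factors of the form $\exp(C(\log d)^{2/3})=d^{o(1)}$. Both may change between occurrences. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the other parameters and in the learner.

**Low-rank bandits.** In round $t$ the learner picks $A_t$ from a known set $\mathcal A\subset\mathbb R^{d\times d}$. It observes $\langle\Theta,A_t\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. Other noise levels follow by rescaling. The regret is
$$
\mathrm{Reg}(T)=T\max_{A\in\mathcal A}\langle\Theta,A\rangle-\sum_{t\le T}\langle\Theta,A_t\rangle .
$$

**The design criterion.** For a distribution $\pi$ on $\mathcal A$, let $Q(\pi)=\mathbb E_{A\sim\pi}[\mathrm{vec}(A)\mathrm{vec}(A)^\top]$. If $Z$ is a random matrix with $\mathrm{vec}(Z)\sim N(0,Q^{-1})$, the criterion of Jang et al. (2024) can be written as
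$$
B(Q)=\max\{\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\},\qquad B_{\min}(\mathcal A)=\min_\pi B(Q(\pi)).
$$
It is nonincreasing in $Q$. For diagonal $Q$, it is the largest row or column sum of the entrywise variances of $Z$.

**Minimax regret.** Define
$$
\mathfrak R=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_\Theta\ \mathbb E\,\mathrm{Reg}(T).
$$
Here $\mathcal A$ ranges over compact subsets of the unit operator norm ball with $B_{\min}(\mathcal A)\le B$. The matrix $\Theta$ has rank at most $r$ and $\|\Theta\|_*\le R$. Let $\mathfrak R_H$ be the same quantity restricted to $|\mathcal A|\le e^H$.

For $R\le1$, the known upper bounds are
$$
\mathfrak R\le\tilde O\big(\min\{RT,(Rr^2BT^2)^{1/3}\}\big),\qquad \mathfrak R_H\le\tilde O\big(d\sqrt{HT}\big), \tag{1}
$$
where $\tilde O$ hides powers of $\log(dT)$. The first is Theorem 4.1 of Jang et al. (2024) when $T\ge16r^2B$, and is trivial otherwise. The second is phased elimination in dimension $d^2$ (Lattimore and Szepesvári, 2020, Theorem 22.1). Both require only $\max_A|\langle\Theta,A\rangle|\le R$, so our corollaries also hold for that larger class.

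## 3 The minimax regret

**Theorem 1 (Regret lower bound).** *Let $d$ be sufficiently large, and let*
$$
2\le r\le\sqrt d,\qquad B\ge576d^2,\qquad R>0,\qquad T\ge1,\qquad \log^2d\le H\le(d/r)^{1/3}.
$$
*There is a set $\mathcal A$ of at most $e^{rH}$ arms in the unit operator norm ball, with $B_{\min}(\mathcal A)\le B$, that has the following property. For every learner, some $\Theta$ with $\operatorname{rank}\Theta\le r$ and $\|\Theta\|_*\le R$ satisfies*
$$
\mathbb E\,\mathrm{Reg}(T)\ \ge\ \frac1K\min\Big\{RT,\ (Rr^2BT^2)^{1/3},\ d\sqrt{HT}\Big\}.
$$

The proof is in Appendices B and C. With $H=(d/r)^{1/3}$, the second term is at most the third exactly when $R^2T\le d^7/(r^5B^2)$. Together with (1), this gives the conjectured rate.

**Corollary 2 (Optimality of LPA-ETC).** *Let $2\le r\le\sqrt d$, $B\ge576d^2$, $R\le1$ and $R^2T\le d^7/(r^5B^2)$. Up to factors $K$ and powers of $\log(dT)$,*
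$$
\mathfrak R\asymp\min\{RT,\ (Rr^2BT^2)^{1/3}\}.
$$

Applying Theorem 1 with $H/r$ in place of $H$ gives a result for all horizons.

**Corollary 3 (All horizons).** *Fix $r\ge2$. Let $B\ge576d^2$, $R\le1$ and $\log^3d\le H\le d^{1/3}$. For every $T$, up to the same factors,*
$$
\mathfrak R_H\asymp\min\{RT,\ (RBT^2)^{1/3},\ d\sqrt{HT}\}.
$$

**Remark 1.** No algorithm has regret $\tilde O(\mathrm{poly}(r)\sqrt{B_{\min}T})$ on all instances. At $r=2$, $B\asymp d^2$ and $T\asymp d^3$, that would be $\tilde O(d^{5/2})$, whereas the minimax regret is $d^{8/3+o(1)}$.

**Remark 2.** Let $C_{\min}(\mathcal A)=\max_\pi\lambda_{\min}(Q(\pi))$. For $r=2$, the design in Lemma 5 shows that our arm set has $C_{\min}\ge d/B$. The factor $d^{1/3}$ is thus also necessary when the guarantee is written as $(RdT^2/C_{\min})^{1/3}$. Sparse bandits have no such factor (Hao et al., 2020).

**Comparison with prior work.** Theorem 6.1 of Jang et al. (2024) covers $R^2T\le d^8/(r^2B^2)$, and its value never exceeds $d\sqrt T$. Theorem 1 is at least as strong, up to $K$, wherever both apply.

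Our range of tightness is smaller than their range, however. The $T^{2/3}$ phase in Corollary 2 is
$$
r^2B\le R^2T\le d^7/(r^5B^2),
$$
which is nonempty when $r^7B^3\le d^7$. We do not decide the conjecture for longer horizons or for $r=1$.

## 4 Main ideas of the construction

As in Hao et al. (2020), there are two kinds of arms. *Probe arms* keep $B_{\min}$ small but carry a penalty of order $R$. *Code arms* carry no penalty, and one of them is nearly optimal. We must prevent each kind from revealing that arm too early.

**A matching inside a rank-one matrix.** Let $G$ be a dense bipartite graph with many large induced matchings. Let $X$ be one of these matchings, with signs on its edges. There are vectors $u,v$ for which $uv^\top$ agrees with $X$ on all edges of $G$. We may also flip both endpoints of any matched edge without changing these entries. The code arms are signed matchings in $G$, so they see only $X$. The probes are random and avoid $G$, so they see a matrix masked by $d^{1-o(1)}$ independent signs. We show that their mean rewards look like independent Gaussians until nearly the sample size that LowPopArt needs.

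**A random code.** Two typical matchings share few edges, so a wrong code arm carries little signal. Allowing all matchings would let the learner test many edges in parallel. We allow only $e^H$ random ones. An entropy bound then limits how far the learner can concentrate its measurements.

**A nuisance vector.** The learner could still measure one code arm very precisely. To prevent this, we add a Gaussian row to $\Theta$, which perturbs each arm's mean by an unknown amount. An exact simulation argument shows that this caps the useful precision of every arm.

These three ingredients give a rank-two instance. A direct sum of such instances gives the factor $r^{2/3}$.

## 5 Conclusion

In the data-poor range of Corollary 2, the design criterion $B_{\min}$ determines the worst-case regret, and a single exploration phase attains it. Three questions remain: whether the factor $d^{o(1)}$ is necessary, how far the $T^{2/3}$ phase extends for unrestricted arm sets, and whether it survives when the rank is close to $d$.

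## References

- N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 2013.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- J. Fox, P.-S. Loh. On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica*, 2012.
- U. Girish, A. Tal, K. Wu. Fourier growth of parity decision trees. *CCC*, 2021.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- K. Jang, C. Zhang, K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
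- K. Jang, C. Zhang, K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024. arXiv:2402.11156.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- T. Lattimore, B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- J. Lee, K. Jang, K.-S. Jun, M. Vojnović, S.-Y. Yun. GL-LowPopArt: A nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. *AISTATS*, 2026.
- Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 1978.
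- A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- A. Tal. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

# Appendix

## A Additional related work

**Other lower bounds.** Jang et al. (2022) established the tight data-poor rate for sparse vectors. Lee et al. (2026) prove a local minimax bound for low-rank estimation. Kacham and Woodruff (2023) bound the number of rounds of adaptive matrix sensing. The last two results do not concern regret.

**Sources of the techniques.** Dense unions of induced matchings originate with Ruzsa and Szemerédi (1978), who built on Behrend (1946). Lemma 4 is a simple form of the geometric construction of Fox and Loh (2012) and Alon et al. (2013), and is not new.

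The simulation step in Lemma 6 is a matrix form of fully adaptive Gaussian composition (Smith and Thakurta, 2022). Lemma 7 follows the strategy of Fourier growth bounds for ordinary and noisy decision trees (Tal, 2020; Sherstov et al., 2021; Girish et al., 2021). The last step of Lemma 8 is a soft covering argument in the spirit of Wyner (1975).

## B Proof of Theorem 1

### B.1 The construction

**Lemma 4 (Induced matchings).** *For every large $N$ there are an integer $q=N\exp(-\Theta(\sqrt{\log N}))$ and maps $\mathrm{row},\mathrm{col}:[q]^2\to[N]$ with two properties. The $q^2$ pairs $(\mathrm{row}(s,x),\mathrm{col}(s,x))$, called edges, are distinct. If $x\ne x'$, then $(\mathrm{row}(s,x),\mathrm{col}(s,x'))$ is not an edge.*

All lemmas are proved in Appendix C.

**Setting of parameters.** We use $m=\lfloor r/2\rfloor$ diagonal blocks of size $n=\lfloor(d-1)/m\rfloor\ge d/r$. Let $N=\lceil\exp((\log n)^{2/3})\rceil$ and take $q$ from Lemma 4. Let $L$ be the largest integer with $N^L\le n-1$, and put $k=q^L$. Then
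$$
n/K\le k\le n\exp\big(-(\log n)^{2/3}/C\big),\qquad 4^LLq\le K. \tag{2}
$$
Set
$$
h=\min\{H,k^{1/3}\},\qquad \kappa=2^{13}h\log^3k,\qquad \lambda=\frac{h}{4^LLq\log^4k},\qquad \gamma^2=\frac{576n^2}{B}\le1 .
$$
For large $d$ we have $h\ge\log^2d$, $\lambda\ge H/K$, $\kappa=o(k)$ and $\lambda\kappa h\le k$. Finally, define $\varepsilon$ and $T_0$ by
$$
m\varepsilon=\min\Big\{\frac R{1000},\ \Big(\frac{Rm^2B}{T}\Big)^{1/3},\ mk\sqrt{\frac{\lambda}{2T}}\Big\},\qquad T_0=\frac{k^2}{14\gamma^2\varepsilon^2\log n}. \tag{3}
$$

**Random signed matchings.** A *node* of depth $l\le L$ is a string of $l$ pairs $(s,x)\in[q]^2$. Nodes of depth $L$ are *leaves*. Applying $\mathrm{row}$ and $\mathrm{col}$ letter by letter identifies each leaf $j$ with a matrix position $(\mathrm{row}\,j,\mathrm{col}\,j)\in[N^L]^2$. Let $G$ be the set of these $k^2$ positions.

Grow a random tree $\omega$ from the empty string. Each node $v\in\omega$ of depth less than $L$ independently chooses a uniform $s\in[q]$. Its children in $\omega$ are the $q$ strings obtained by appending $(s,x)$, for $x\in[q]$. Let $\Omega\subset G$ be the set of leaves of $\omega$. Three facts will be used.

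- **(T1)** We have $|\Omega|=k$. A given node of depth $l$ lies in $\omega$ with probability $q^{-l}$.
- **(T2)** If $j\ne j'$ lie in $\Omega$, then $(\mathrm{row}\,j,\mathrm{col}\,j')\notin G$. Indeed, the first letters at which they differ have the same $s$ and different $x$, so Lemma 4 applies. In particular, $\Omega$ is a matching.
- **(T3)** For any fixed realization $\Omega'$, we have $\mathbb E|\Omega\cap\Omega'|^2=1+L(q-1)\le Lq$. This holds because the common nodes form a branching process with offspring mean $1$ and variance $q-1$.

A *random signed matching* is the $n\times n$ matrix with independent uniform signs on $\Omega$ and zeros elsewhere.

**Action space.** Inside an $n\times n$ block, reserve the first $k$ positions of row $n$. Let $F$ consist of all positions that are neither reserved nor in $G$. Vectors in $\mathbb R^k$ are padded with zeros when needed. Draw independently:

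- random signed matchings $X_a$, with trees $\omega_a$ and supports $\Omega_a$, for $M_1=\lfloor e^h\rfloor$ indices $a$;
- matrices $P_i$ with standard Gaussian entries on $F$ and zeros elsewhere, for $M_2=n^7$ indices $i$;
- a vector $z_a$ or $z_i$ with law $N(0,I_k/k)$ for each of these indices.

Define the blocks
$$
A_a=X_a+\sqrt{\kappa/k}\;e_nz_a^\top,\qquad A_i'=\gamma\big(P_i/\sqrt n+e_nz_i^\top\big).
$$
Let $E_*=e_ne_d^\top\in\mathbb R^{d\times d}$. Its nonzero position lies outside all blocks. The arm set $\mathcal A_0$ has four parts:

1. the *code arms* $\operatorname{diag}(A_{a_1},\dots,A_{a_m},0)$, for all choices of indices;
2. the *probe arms* $\operatorname{diag}(A'_{i_1},\dots,A'_{i_m},0)+E_*$, for all choices of indices;
3. the arm $E_*$;
4. $d^7$ independent matrices with $N(0,1/d)$ entries on the remaining positions outside the blocks, and zeros elsewhere.

The last two parts serve only to control $B_{\min}$. We have $|\mathcal A_0|\le4e^{mh}\le e^{rH}$.

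**Lemma 5 (Geometry).** *With probability $1-o(1)$, the following all hold: every $z_a$ and $z_i$ has norm at most $2$, every $\|A_i'\|_{\rm op}\le5$, every arm has operator norm at most $6$, and $B_{\min}(\mathcal A_0)\le B/36$.*

**Bandit environments.** For one block, choose $X$ uniformly from the list $(X_a)$, and let $\Omega$ be its support. Draw independent uniform signs $(\xi_j)_{j\in\Omega}$ and $g\sim N(0,I_k)$. Put
$$
u=\sum_{j\in\Omega}\xi_je_{\mathrm{row}\,j},\qquad v=\sum_{j\in\Omega}\xi_jX_je_{\mathrm{col}\,j},\qquad \Theta^{\rm block}=\frac\varepsilon k\,uv^\top+\frac{\varepsilon}{\sqrt k}\,e_ng^\top .
$$
Given the arms, draw $m$ such blocks independently and set
$$
\Theta_0=\operatorname{diag}(\Theta^{\rm block}_1,\dots,\Theta^{\rm block}_m,0)-\tfrac R{12}E_* .
$$
The penalty shares a row with the first block's $g$, so $\operatorname{rank}\Theta_0\le2m\le r$. The final instance is $(\mathcal A_0/6,\,6\Theta_0)$, which has the same rewards as $(\mathcal A_0,\Theta_0)$.

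By (T2), the restriction of $uv^\top$ to $G$ is $X$. Its other $k(k-1)$ nonzero entries lie in $F$. Write its restriction to $F$ as $\sqrt{k(k-1)}\,\theta$, so that $|\theta|=1$. Then
$$
\begin{aligned}
\langle\Theta^{\rm block},A_a\rangle&=\frac{\varepsilon\sqrt\kappa}{k}\Big(\frac{\langle X_a,X\rangle}{\sqrt\kappa}+\langle z_a,g\rangle\Big),\\
\langle\Theta^{\rm block},A'_i\rangle&=\frac{\gamma\varepsilon}{\sqrt k}\Big(\sqrt{\tfrac{k-1}{n}}\,\langle P_i,\theta\rangle+\langle z_i,g\rangle\Big).
\end{aligned} \tag{4}
$$

Fix $X$, and let $\theta'$ be formed from an independent copy of $\xi$. Then $\langle\theta,\theta'\rangle=(S^2-k)/(k(k-1))$, where $S$ is a sum of $k$ independent signs. Khintchine's inequality and $|\langle\theta,\theta'\rangle|\le 1$ give
$$
\mathbb E|\langle\theta,\theta'\rangle|^\nu\le\big(C\min\{\nu/k,1\}\big)^\nu\qquad\text{for all integers }\nu\ge1. \tag{5}
$$

### B.2 Three limits on adaptive learning

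To *observe $x$ with precision $w$* means to receive $x+N(0,1/w)$. Precisions of repeated observations add. The learners below may randomize, and they choose both the next quantity and its precision from the past. Their precision budgets hold on every sample path.

For the first lemma, let $a$ range over both index sets. Put $\ell_a=h$ for code indices and $\ell_a=7\log n$ for probe indices.

**Lemma 6 (The nuisance caps precision).** *With probability $1-o(1)$ over the vectors $z_a$, the following holds. Suppose a learner observes the quantities $\mu_a+\langle z_a,g\rangle$, where $\mu$ is unknown and $g\sim N(0,I_k)$ is hidden. Suppose its cumulative precisions satisfy $\sum_aw_a\ell_a\le k$. Then a second learner, which observes $\mu_a$ directly with cumulative precision $2\min\{w_a,256\}$, can generate a transcript with exactly the same law, for every $\mu$.*

**Lemma 7 (Probes look independent).** *Let $\theta$ be a random unit vector that satisfies (5) and is independent of $P=(P_i)$. Suppose a learner knows $P$ and observes quantities $\mu_i$, with precision at most $w_0$ each and $w_0k$ in total. Consider two experiments: in one, $\mu_i=\langle P_i,\theta\rangle$, and in the other, $\mu\sim N(0,I)$ independently of $P$. The two laws of $(P,\text{transcript})$ have total variation distance at most $C\sqrt{w_0\log^3M_2}$.*

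**Lemma 8 (The matching stays hidden).** *With probability $1-o(1)$ over the list $(X_a)$, the following holds. Let $X$ be uniform on this list, with support $\Omega$. Suppose a learner knows the list and observes the quantities $\langle X_a,X\rangle$, with precision at most $512/\kappa$ each and $\lambda$ in total. Suppose it then outputs $p\in[0,1]^G$ with $\sum_jp_j\le k$. Then $\sum_{j\in\Omega}p_j\le k/4$ with probability $1-o(1)$.*

### B.3 Proof of the regret bound

Fix a bandit learner, which may depend on the realized arms. Its *truncation* halts just before the number of probe pulls would exceed $T_0$.

**Step 1: The truncated learner fails in each block.** Fix a block, and reveal the parameters of all other blocks. Their contributions and the penalty can then be subtracted from every reward.

By (4), a code pull observes the first bracket with precision $\varepsilon^2\kappa/k^2$. A probe pull observes the second bracket with precision $\gamma^2\varepsilon^2/k$. The other arms carry no information. By (3),
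$$
\sum_aw_a\ell_a\le\frac{T\varepsilon^2\kappa h}{k^2}+\frac{7T_0\gamma^2\varepsilon^2\log n}{k}\le\frac{\lambda\kappa h}2+\frac k2\le k .
$$
By Lemma 6, the transcript can be simulated from two kinds of observations:

- the quantities $\langle X_a,X\rangle$, with precision at most $512/\kappa$ each and $2T\varepsilon^2/k^2\le\lambda$ in total;
- the quantities $\langle P_i,\theta\rangle$, with precision at most $w_0=512k/n$ each and $2T_0\gamma^2\varepsilon^2/n\le w_0k$ in total.

Condition on the $z$'s, on the list $(X_a)$ and on $X$. The first kind of observation can then be generated internally, so Lemma 7 applies. By (2), $w_0\log^3M_2=o(1)$. We may therefore replace the quantities $\langle P_i,\theta\rangle$ by independent Gaussians, at a cost of $o(1)$ in total variation.

After this replacement, the probes are internal randomness independent of $X$, so Lemma 8 applies. Let $p=T^{-1}\sum_t\mathbf 1_{\Omega_{a_t}}$, summed over code pulls, where $a_t$ is the index used in this block. With probability $1-o(1)$,
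$$
\sum_{t\ \text{code}}\langle X_{a_t},X\rangle\le T\sum_{j\in\Omega}p_j\le\frac{Tk}4 . \tag{6}
$$

**Step 2: Failure implies regret.** By Markov's inequality, with probability $1-o(1)$ at most $m/4$ blocks violate (6). With probability $1-o(1)$, the conclusions of Lemma 5 also hold and every block has $|g|\le2\sqrt k$. We work on the intersection of these events.

Each block has nuclear norm at most $3\varepsilon$, so $\|6\Theta_0\|_*\le18m\varepsilon+R/2\le R$. The nuisance changes a code arm's reward by at most $4m\varepsilon\sqrt{\kappa/k}=o(m\varepsilon)$. Hence:

- the best arm has reward at least $0.9m\varepsilon$;
- each probe has reward at most $15m\varepsilon-R/12\le-R/15$;
- the arms in parts 3 and 4 have nonpositive reward.

If the original learner makes more than $T_0$ probe pulls, its regret is at least $RT_0/15$. Otherwise it coincides with its truncation. By (6), its total mean reward is then at most $Tm\varepsilon(1/4+1/4+o(1))$. In both cases,
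$$
\mathrm{Reg}(T)\ge\min\{RT_0/15,\ 0.3\,Tm\varepsilon\}. \tag{7}
$$

**Step 3: Concluding.** By (2) and (3),
$$
RT_0\ge\frac{Rm^2B}{K(m\varepsilon)^2}\ge\frac{Tm\varepsilon}K .
$$
Moreover $m\ge r/3$, $mk\ge d/K$ and $\lambda\ge H/K$. The right side of (7) is therefore at least the bound in Theorem 1.

We have shown that, with probability $1-o(1)$, the instance is admissible and (7) holds. Apply this to the learner that minimizes the probability of this event for each realization of the arms; it exists by backward induction. Some admissible arm set then gives the event probability at least $1/2$ against every learner. Since regret is nonnegative, averaging over the admissible parameters proves the theorem. ∎

## C Proofs of auxiliary lemmas

We use three standard facts.

- **Escape through a mesh** (Gordon, 1988). Let $\Gamma$ be a standard Gaussian matrix with $k$ rows, and let $\mathcal S$ be a set of unit vectors with Gaussian width $w$. Then $\inf_{\beta\in\mathcal S}|\Gamma\beta|\ge\sqrt{k-1}-w-t$ with probability at least $1-e^{-t^2/2}$.
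- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $c$ of degree at most $\nu$ in Gaussian variables satisfies $\|c\|_p\le(p-1)^{\nu/2}\|c\|_2$ for $p\ge2$.
- **Uniform convergence** (Vershynin, 2018, Section 8.3). For a class of sets of VC dimension $V$, the largest gap between probabilities and empirical frequencies in $M$ independent samples has expectation at most $C\sqrt{V/M}$.

In Lemmas 7 and 8, we replace an observation of $x$ with precision $w$ by the path $dY_t=x\,dt+dW_t$ over an interval of length $w$. The original observation is a function of this path.

### C.1 Proof of Lemma 4

Let $\nu=\lfloor\sqrt{\log N}\rfloor$, $b=\lfloor N^{1/\nu}\rfloor$ and $V=[b]^\nu$. Then $2^{-\nu}N\le|V|\le N$, and we identify $V$ with a subset of $[N]$. Some value $\rho$ equals $|y-z|^2$ for at least $|V|^2/(\nu b^2)$ ordered pairs $(y,z)\in V^2$. Sort these pairs by $y+z$ into at most $2^\nu|V|$ classes.

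Distinct pairs $(y,z)$ and $(y',z')$ in one class are diameters of the same sphere. Hence $|y-z'|^2=\rho-|y-y'|^2<\rho$, so $(y,z')$ is not one of our pairs.

Set $q=\lfloor|V|/(2^{\nu+1}\nu b^2)\rfloor$. Split every class into groups of size $q$, discarding remainders. At most half the pairs are lost, so at least $2^\nu|V|\ge q$ groups remain. Keep $q$ of them. Let $(\mathrm{row}(s,x),\mathrm{col}(s,x))$ be the $x$-th pair of group $s$. ∎

### C.2 Proof of Lemma 5

Gaussian concentration and a union bound show that, with probability $1-o(1)$, all the $z$'s have norm at most $2$ and all $\|P_i\|_{\rm op}\le3\sqrt n$. They also bound the arms of part 4 by $3$. Here we use $h=o(k)$, and the fact that zeroing entries of a Gaussian matrix cannot increase its expected norm. Since $\|X_a\|_{\rm op}=1$, the norm claims follow.

The vectors $(X_a,z_a)$ and $(P_i/\sqrt n,z_i)$, restricted to their respective coordinates, have dimension at most $n^2$. They have covariance at least $I/n$ and bounded coordinatewise fourth moments. Each list has at least $n^7$ members, so its empirical covariance has expected squared Frobenius error $O(n^{-3})$. With probability $1-O(1/n)$, both empirical covariances are therefore at least $I/(2n)$. In the same way, part 4 has empirical covariance at least $I/(2d)$ on its coordinates.

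Let $\pi$ choose one of the four parts uniformly, and then a uniform member of it. Within each of parts 1 and 2, the blocks are independent. Second moments dominate covariances. Hence $Q(\pi)$ dominates the diagonal matrix with entries $\gamma^2/(8n)$ inside the blocks and $1/(8d)$ outside. It follows that
$$
B(Q(\pi))\le8n^2/\gamma^2+8d^2\le B/36 .\qquad∎
$$

### C.3 Proof of Lemma 6

**Bounding the information.** Let $Z$ have rows $z_a^\top$, and put
$$
\mathcal S=\Big\{\beta:\ |\beta|=1,\ \sum_a\sqrt{\ell_a}\,|\beta_a|\le\sqrt k/16\Big\}.
$$
For independent standard Gaussians $\eta_a$, we have $\mathbb E\max_a|\eta_a|/\sqrt{\ell_a}\le4$. Thus $\mathcal S$ has width at most $\sqrt k/4$. By Gordon's theorem, with probability $1-o(1)$, $|Z^\top\beta|\ge1/2$ for all $\beta\in\mathcal S$. Fix such a $Z$.

At any step, restrict attention to the indices already observed, and let $W=\operatorname{diag}(w_a)$. For a unit vector $\beta\notin\mathcal S$ on these indices, Cauchy–Schwarz gives
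$$
\frac k{256}<\Big(\sum_a\sqrt{\ell_a}|\beta_a|\Big)^2\le k\,\beta^\top W^{-1}\beta .
$$
The two cases together give $W^{-1}+ZZ^\top\succeq I/256$. This matrix also dominates $W^{-1}$. Averaging these two bounds and inverting yields, after $t$ steps,
$$
J_t:=(W^{-1}+ZZ^\top)^{-1}\preceq D_t:=2\operatorname{diag}(\min\{w_a,256\}). \tag{8}
$$
We extend both matrices by zero to the other indices.

Now integrate out $g$. Given the past, the next observation is Gaussian, with the same conditional law as under the corresponding fixed design. Subtract the known part of its mean and normalize its variance. The result is an equivalent observation $y_t\sim N(\langle b_t,\mu\rangle,1)$, where $b_t$ is known before $y_t$ is drawn. The sum $\sum_{s\le t}b_sb_s^\top$ is the Fisher information of that fixed design, which is $J_t$.

**The simulation.** The simulator keeps a hidden vector. Given the transcript of the first $t-1$ steps, this vector has law $N(E\mu,E)$, with $E=D_{t-1}-J_{t-1}$. Initially it is zero.

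At step $t$, the simulator makes the direct observation that raises $D_{t-1}$ to $D_t$. It multiplies the result by its precision and adds it to the corresponding coordinate. The hidden vector now has law $N(E\mu,E)$, with
$$
E=b_tb_t^\top+E',\qquad E'=D_t-J_t\succeq0,
$$
where the last inequality is (8).

Consider independent $y\sim N(\langle b_t,\mu\rangle,1)$ and $\chi\sim N(E'\mu,E')$. The sum $b_ty+\chi$ is sufficient for $\mu$ and has the same law as the hidden vector. The conditional law of $(y,\chi)$ given this sum therefore does not involve $\mu$. The simulator samples from it, outputs $y$, and keeps $\chi$. This produces the correct observation and preserves the invariant. ∎

### C.4 Proof of Lemma 7

We work under the experiment with $\mu\sim N(0,I)$. Put $p=\log M_2$.

**A formula for the likelihood ratio.** Suppose $\mu_i$ has been observed with precision $w_i$. Its posterior is $N(\hat\mu_i,1-v_i)$, where $v_i=w_i/(1+w_i)$. The process $\hat\mu_i$ is a continuous martingale with quadratic variation $v_i$. Take Brownian motions $W'_i$ independent of everything else, and define the complex martingales
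$$
\zeta_i=\hat\mu_i+\mathrm i\,W_i'(v_i).
$$
Their real and imaginary parts are orthogonal and have equal quadratic variation. Polynomials in $\zeta$ therefore have no Itô drift.

A Gaussian integral shows that the ratio of the $N(\hat\mu_i,1-v_i)$ density to the $N(0,1)$ density at $x$ is $\mathbb E_{W'}\exp(\zeta_ix-\zeta_i^2/2)$. The likelihood ratio of the two experiments is thus $\mathbb E_{W'}\Phi(\zeta)$, where
$$
\Phi(\zeta)=\mathbb E_\theta\exp\Big(\sum_i\big(\zeta_i\langle P_i,\theta\rangle-\zeta_i^2/2\big)\Big)=1+\sum_{\nu\ge1}\Phi_\nu(\zeta).
$$
With $\mathsf h_l$ denoting the orthonormal Hermite polynomials, the homogeneous parts are
$$
\Phi_\nu(\zeta)=\sum_{|\alpha|=\nu}\frac{c_\alpha\zeta^\alpha}{\sqrt{\alpha!}},\qquad c_\alpha=\mathbb E_\theta\prod_i\mathsf h_{\alpha_i}(\langle P_i,\theta\rangle).
$$
Here $|\alpha|=\sum_i\alpha_i$. The total variation distance is at most $\sum_{\nu\ge1}\|\Phi_\nu(\zeta)\|_p$, evaluated at the final time.

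Fix $\nu$ and put $t_\nu=\min\{\nu/k,1\}$. For $|\alpha|=\nu$, we have $\mathbb E_Pc_\alpha^2=\mathbb E\langle\theta,\theta'\rangle^\nu$. By (5) and hypercontractivity,
$$
\|c_\alpha\|_p\le(Cp\,t_\nu)^{\nu/2}. \tag{9}
$$

**A supermartingale.** Set $b=t_\nu/w_0$ and $\rho^2=2p^2/b$. For $|\alpha|\le\nu$, define
$$
U_\alpha=\rho^{|\alpha|}\frac{|\partial^\alpha\Phi_\nu(\zeta)|}{\sqrt{\alpha!}},\qquad \tau_\alpha=\sum_i(\alpha_i+1)v_i,\qquad \Psi=\sum_{|\alpha|\le\nu}e^{-b\tau_\alpha}U_\alpha^p .
$$
Set $U_\alpha=0$ for $|\alpha|>\nu$. The Laplacian of $|z|^p$ is $p^2|z|^{p-2}$. While index $i$ is being observed, the drift of $U_\alpha^p$ is therefore
$$
\frac{p^2}{2\rho^2}(\alpha_i+1)U_\alpha^{p-2}U_{\alpha+e_i}^2\,dv_i\ \le\ \frac b4(\alpha_i+1)\big(U_\alpha^p+U_{\alpha+e_i}^p\big)\,dv_i .
$$
Since $bv_i\le bw_0\le1$, we have $e^{-b\tau_\alpha}\le e\cdot e^{-b\tau_{\alpha+e_i}}$. Collecting terms, the coefficient of $e^{-b\tau_\alpha}U_\alpha^p\,dv_i$ in the drift of $\Psi$ is at most
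$$
-b(\alpha_i+1)+\frac b4(\alpha_i+1)+\frac{eb}4\alpha_i\le0 .
$$
Thus, given $P$, the process $\Psi$ is a nonnegative local supermartingale, and hence a supermartingale.

Initially $\zeta=0$, so only terms with $|\alpha|=\nu$ contribute, and there are at most $M_2^\nu$ of them. At the final time, the term $\alpha=0$ has $b\tau_0\le bw_0k\le\nu$. Consequently,
$$
\mathbb E|\Phi_\nu(\zeta)|^p\le e^\nu M_2^\nu\rho^{\nu p}\max_{|\alpha|=\nu}\mathbb E|c_\alpha|^p .
$$
With (9) and $M_2^{1/p}=e$, this gives $\|\Phi_\nu(\zeta)\|_p\le(Cp^3w_0)^{\nu/2}$. If $Cp^3w_0\le1/4$, summing over $\nu$ proves the lemma. Otherwise the claim is trivial. ∎

### C.5 Proof of Lemma 8

Put $\delta=1/(h\log^2k)$, so that the precision cap is $512/\kappa=\delta/(16\log k)$. Given weights $(w_a)$, define the *load* of a node $v$ by
$$
w(v)=\sum_aw_a\mathbf 1\{v\in\omega_a\}.
$$
We first show that no allowed allocation is likely to put a large load on any edge of a fresh matching.

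**Lemma 9 (Heavy leaves are missed).** *With probability $1-o(1)$ over the trees $(\omega_a)$, the following holds simultaneously for all weights with $0\le w_a\le\delta/(16\log k)$ and $\sum_aw_a\le\lambda$. An independent random tree has a leaf of load at least $\delta$ with probability $o(1)$.*

*Proof.* A *branch* is a pair $(v,s)$, where $v$ has depth less than $L$ and $s\in[q]$. There are at most $k^2$ branches. A tree *uses* $(v,s)$ if it contains $v$ and chooses $s$ there. For a set $\mathcal B$ of branches, put
$$
D_{\mathcal B}(\omega)=\sum_{(v,s)\in\mathcal B}\Big(\mathbf 1\{\omega\text{ uses }(v,s)\}-\frac2q\mathbf 1\{v\in\omega\}\Big).
$$
Reveal $\omega$ level by level. A node of $\omega$ with $t$ branches in $\mathcal B$ contributes a factor with mean $(1+(e-1)t/q)e^{-2t/q}\le1$ to $e^{D_{\mathcal B}}$. Hence $\mathbb Ee^{D_{\mathcal B}}\le1$, and
$$
\mathbb E\exp\sum_a\big(D_{\mathcal B}(\omega_a)-h\big)_+\le(1+e^{-h})^{M_1}\le e .
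$$
By Markov's inequality and a union bound, with probability $1-o(1)$,
$$
\sum_a\big(D_{\mathcal B}(\omega_a)-h\big)_+\le4|\mathcal B|\log k\qquad\text{for every }\mathcal B. \tag{10}
$$

Assume (10) and fix allowed weights. Let $w(v,s)$ be the total weight of the trees that use $(v,s)$. This is also the load of each child on that branch. Let $\mathcal B$ be the set of branches with
$$
w(v,s)\ge\max\{\delta,\ 4w(v)/q\},
$$
and put $S=\sum_{\mathcal B}w(v,s)$. Then $|\mathcal B|\le S/\delta$, and (10) gives
$$
\frac S2\le\sum_aw_aD_{\mathcal B}(\omega_a)\le\lambda h+\frac{\delta}{16\log k}\cdot4|\mathcal B|\log k\le\lambda h+\frac S4 .
$$
Thus $S\le4\lambda h$.

Consider a leaf of load at least $\delta$. All its ancestors also have load at least $\delta$. Along its path, each branch outside $\mathcal B$ therefore divides the load by more than $q/4$. Since $\lambda<\delta(q/4)^L$, the path contains a branch of $\mathcal B$.

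Let $(v,s)$ be the last such branch, and let its children have depth $l$. Then $w(v,s)\ge\delta(q/4)^{L-l}$. A fresh tree uses this branch with probability
$$
q^{-l}\le\frac{4^L\,w(v,s)}{k\delta}.
$$
Summing over the branches that arise in this way bounds the probability of a heavy leaf by
$$
\frac{4^LS}{k\delta}\le\frac{4h^3}{kLq\log^2k}=o(1).\qquad∎
$$

We now prove Lemma 8. The learner observes $dY_t=\langle X_{a_t},X\rangle dt+dW_t$ for total time at most $\lambda$. Let $\mathcal F_t$ be its history, including its internal randomness. Let $\mathbb P_0$ be the law of the transcript when the drift is zero. The likelihood ratio of a signed matching $x$ with respect to $\mathbb P_0$ is
$$
\Lambda(x)=\exp\Big(\int\langle X_{a_t},x\rangle\,dY_t-\frac12\int\langle X_{a_t},x\rangle^2dt\Big).
$$
Let $\mathcal E(x)$ be the event $\sum_jp_jx_j^2\le k/4$. We must show that $\mathcal E(X)$ has probability $1-o(1)$.

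**Step 1: A fresh matching.** Fix a list satisfying Lemma 9. In this step, let $X$ be a random signed matching *independent* of the list.

Write $w_t(j)$ for the load of leaf $j$ at time $t$. Let $\tau$ be the first time at which either
$$
\int_0^t|\Omega\cap\Omega_{a_s}|^2ds=\frac h4\qquad\text{or}\qquad\max_{j\in\Omega}w_t(j)=\delta .
$$
Put $\tau=\infty$ if neither happens. All processes are frozen when the learner finishes.

Under $\mathbb P_0$, the transcript is independent of $\Omega$. By (T3), the first integral has final mean at most $\lambda Lq=o(h)$. Lemma 9 handles the second condition. By (T1), $\mathbb E\sum_{j\in\Omega}p_j\le1$. Thus $\{\tau=\infty\}\cap\mathcal E(X)$ has probability $1-o(1)$ under zero drift.

To transfer this to the true drift, condition on $\Omega$. Let $\mathbb P_\Omega$ be the law of the transcript, averaged over the signs. By Girsanov's theorem, the laws stopped at $\tau$ satisfy
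$$
\mathrm{KL}(\mathbb P_\Omega\,\|\,\mathbb P_0)=\frac12\mathbb E\int_0^\tau\hat f_t^{\,2}\,dt,\qquad \hat f_t=\sum_{j\in\Omega}(X_{a_t})_j\,\mathbb E[X_j\mid\mathcal F_t].
$$
Given the history and all the other signs, $X_j$ has posterior mean $\tanh V_j(t)$, where
$$
V_j(t)=w_t(j)X_j+\int_0^t(X_{a_s})_j\,dW_s .
$$
The tower property and Jensen's inequality give
$$
\hat f_t^{\,2}\le|\Omega\cap\Omega_{a_t}|^2\;\mathbb E\Big[\max_{j\in\Omega}V_j(t)^2\Bigm|\mathcal F_t\Big].
$$
Up to time $\tau$, each $V_j$ has drift at most $\delta$ in absolute value and quadratic variation at most $\delta$. The exponential martingale inequality and a union bound yield
$$
\mathbb E\max_{j\in\Omega}\sup_{t\le\tau}V_j(t)^2\le C\delta\log k .
$$
The divergence is therefore at most $Ch\delta\log k=C/\log k$.

Given $\Omega$, the event $\{\tau=\infty\}\cap\mathcal E(X)$ is determined by the stopped transcript. By Pinsker's inequality, it has probability $1-o(1)$ under the true drift as well.

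Let $f_t=\langle X_{a_t},X\rangle$. Then $\int_0^\tau f_t^2dt\le h/4$. On $\{\tau=\infty\}$, we therefore have $\log\Lambda(X)\le\int_0^\tau f_t\,dW_t+h/8$. By Chebyshev's inequality, this stochastic integral exceeds $h/8$ with probability at most $16/h$. Define
$$
\phi(x)=\min\{\Lambda(x),e^{h/4}\}\,\mathbf 1_{\mathcal E(x)} .
$$
A change of measure now gives
$$
\mathbb E_0\,\mathbb E_X\,\phi(X)\ \ge\ \mathbb P\big(\mathcal E(X),\ \Lambda(X)\le e^{h/4}\big)=1-o(1). \tag{11}
$$

**Step 2: A matching from the list.** For every transcript and every $s>0$, the level set $\{x:\phi(x)>s\}$ is either empty or an intersection of two quadratic inequalities in $k^2$ variables. The class of all such intersections has VC dimension $O(k^4)$, and it does not depend on the list.

With probability $1-o(1)$, the empirical frequencies of the list are therefore within $k^3/\sqrt{M_1}$ of the true probabilities on this whole class. Integrating over $s\in(0,e^{h/4})$ gives, for all learners and transcripts,
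$$
\Big|\frac1{M_1}\sum_a\phi(X_a)-\mathbb E_X\phi(X)\Big|\le\frac{e^{h/4}k^3}{\sqrt{M_1}}=o(1),
$$
because $h\ge\log^2d$. When $X$ is uniform on the list, (11) finally yields
$$
\mathbb P(\mathcal E(X))=\mathbb E_0\,\frac1{M_1}\sum_a\Lambda(X_a)\mathbf 1_{\mathcal E(X_a)}\ \ge\ \mathbb E_0\,\frac1{M_1}\sum_a\phi(X_a)\ \ge\ 1-o(1).\qquad∎
$$
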